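# ONE CHALLENGER AT A TIME: OPTIMAL QUERY COMPLEXITY AND A CERTIFICATE OVER ALL SEGMENTATIONS FOR MULTI-MECHANISM LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fitting $|J|$ competing mechanisms to $|I|$ observations means minimizing a sum $\ell$ of pointwise minima of smooth losses. *Quasi*-Gradient Descent finds an $\varepsilon$-Clarke stationary point in $2L\Delta/\varepsilon^2$ iterations, where $L$ is the total smoothness constant and $\Delta$ the initial gap. Each iteration evaluates all $|I||J|$ losses, and the guarantee concerns only the current winners. We improve both points under the same assumptions. Our algorithm keeps the iteration bound, constant included, and evaluates only $|I|$ losses per iteration. Its output satisfies a gradient bound for each of the $|J|^{|I|}$ segmentations, certified in deterministic polynomial time. In particular,

$$\ell(\theta+h)\ge \ell(\theta)-\varepsilon^2/(4L)-\mathcal O(L\log 2|I|)\,\|h\|^2\qquad\text{for every }h,$$

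although $\ell$ need not be weakly convex. The total of $\mathcal O(|I||J|+|I|L\Delta/\varepsilon^2)$ evaluations is optimal: we prove a matching lower bound for all randomized algorithms, even for Clarke stationarity alone. Thus the $\sqrt{|I|}$ saving that variance reduction gives for one mechanism is unavailable for two.

## 1 INTRODUCTION

A multi-mechanism model explains each observation $i\in I$ by one of several mechanisms $j\in J$, without being told which. Mechanism $j$ has parameters $\theta_j\in\mathbb R^{d_j}$ and incurs the loss $\ell_j(i,\theta_j)$. A *segmentation* $P=(S_j)_{j\in J}$ divides $I$ into disjoint, possibly empty blocks. The Colosseum of Mechanisms (CoM) of Anonymous (2027) minimizes

$$\ell(\theta):=\sum_{i\in I}\min_{j\in J}\ell_j(i,\theta_j)=\min_P R(\theta;P),\qquad R(\theta;P):=\sum_{j\in J}\sum_{i\in S_j}\ell_j(i,\theta_j).\tag{1}$$

Let each loss be $L_0$-smooth, and write $L:=|I|L_0$ and $\Delta:=\ell(\theta^{(0)})-\inf\ell$. A *query* returns the value and gradient of one loss at one point.

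The main theorem of that paper (Theorem 3.7 and Corollary 3.8) says that *Quasi*-Gradient Descent (*Quasi*-GD) reaches $\operatorname{dist}(0,\partial^C\ell(\theta))\le\varepsilon$ within $2L\Delta/\varepsilon^2$ iterations, where $\partial^C$ is the Clarke subdifferential. Ding et al. (2024, Theorem 4.6) had obtained this rate for a gradient version of Lloyd's algorithm when the mechanisms share one loss.

These results leave two questions. The first is cost. Recomputing the winners after every mechanism has moved takes $|I||J|$ queries, for a total of $\mathcal O(|I||J|L\Delta/\varepsilon^2)$. With a single mechanism, variance reduction needs only $\mathcal O(|I|+\sqrt{|I|}L\Delta/\varepsilon^2)$ queries (Fang et al., 2018; Li et al., 2021), which is optimal (Peng et al., 2026). How much of this difference is forced by the competition?

The second is what the returned point guarantees. Clarke stationarity ignores every segmentation that is not currently winning, however narrowly it loses. Pang et al. (2017) reach directional stationarity by examining nearly active pieces, of which (1) can have exponentially many. Randomized methods (Feng & Yuan, 2026; Niu, 2026) give directionally stationary accumulation points, and Niu's extension to sums requires a combinatorial search over the active pieces. For K-means, moving single observations gives local optimality (Hartigan & Wong, 1979; Li et al., 2025), but can miss a large gain that needs many observations to move together. Guarantees through the Moreau envelope (Davis & Drusvyatskiy, 2019) assume weak convexity, which fails at the kinks of $\ell$.

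We answer both questions with one algorithm, Challenger Descent, and a matching lower bound.

| Result | Queries | Guarantee |
|---|---|---|
| *Quasi*-GD; gradient Lloyd | $\mathcal O(\lvert I\rvert\lvert J\rvert L\Delta/\varepsilon^2)$ | $\varepsilon$-Clarke |
| Theorem 3.4 | $\lvert I\rvert\lvert J\rvert+2\lvert I\rvert L\Delta/\varepsilon^2$ | $\varepsilon$-Clarke, and a bound for every segmentation |
| Theorem 4.1, any algorithm | $\Omega(\lvert I\rvert\lvert J\rvert+\lvert I\rvert L\Delta/\varepsilon^2)$ | $\varepsilon$-Clarke |

Section 2 defines the stronger criterion. Section 3 attains it by moving one mechanism at a time, and Section 4 gives the lower bound. The proofs are in the appendices.

## 2 ESTABLISHMENT OF THE STABILITY CRITERION

We use the assumptions of CoM and exclude only the smooth case $|J|=1$.

- **(A1)** $I$ and $J$ are finite and nonempty, with $|J|\ge2$.
- **(A2)** Each $\ell_j(i,\cdot)$ has an $L_0$-Lipschitz gradient on $\mathbb R^{d_j}$.
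- **(A3)** $\inf\ell>-\infty$.

Put $\operatorname{gap}(\theta;P):=R(\theta;P)-\ell(\theta)\ge0$, and call $P$ *winning* if its gap is zero. By Theorems 3.2 and 3.4 of Anonymous (2027),

$$\partial^C\ell(\theta)=\sum_{i\in I}\operatorname{conv}\{\nabla_\theta\ell_j(i,\theta_j): j\text{ attains the minimum at }i\}=\operatorname{conv}\{\nabla R(\theta;P):P\text{ winning}\}.\tag{2}$$

An example shows what this set misses. Take $2m$ observations with $m\ge64$, let $\beta=m^{-1/2}$, and use two scalar mechanisms:

$$(\ell_1,\ell_2)=\begin{cases}\big(\tfrac12\theta_1^2,\ 1+\tfrac12\theta_2^2\big),& i\le m,\\[2pt] \big(\tfrac12(\theta_1-1)^2,\ \tfrac12-\beta+\tfrac12\theta_2^2\big),& i>m.\end{cases}$$

The origin is a smooth strict local minimum of value $m(\frac12-\beta)$. *Quasi*-GD stops there, and the re-estimation test of CoM (its Theorem 4.1) accepts it. Moving $k$ observations to mechanism 1 and $k'$ to mechanism 2, then refitting, changes $R$ by $k'+k\beta-k^2/(2(m+k-k'))$. This is nonnegative whenever $k+k'\le\sqrt m$.

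Yet the segmentation that gives everything to mechanism 1 has gap only $\sqrt m$ and gradient norm $m$. One gradient step on it lowers $\ell$ to $m/4$. This suggests comparing the gradient of every segmentation with its gap.

**Definition 2.1 (Stability).** For $\Lambda\ge1$, a point $\theta$ is *$(\varepsilon,\Lambda)$-stable* if some winning segmentation $P_0$ has $\|\nabla R(\theta;P_0)\|\le\varepsilon$, and

$$\|\nabla R(\theta;P)\|^2\le\Lambda\big(\varepsilon^2+4L\operatorname{gap}(\theta;P)\big)\qquad\text{for every segmentation }P.\tag{3}$$

**Proposition 2.2.** *Every global minimizer is $(0,1)$-stable. If $\theta$ is $(\varepsilon,\Lambda)$-stable, then:*

1. *$\operatorname{dist}(0,\partial^C\ell(\theta))\le\varepsilon$, and every element of $\partial^C\ell(\theta)$ has norm at most $\sqrt\Lambda\,\varepsilon$.*
2. *For every $h$,*
$$\ell(\theta+h)\ge\ell(\theta)-\min\Big\{\frac{\varepsilon^2}{4L},\ \sqrt\Lambda\,\varepsilon\|h\|\Big\}-\big(\Lambda+\tfrac12\big)L\|h\|^2.\tag{4}$$
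3. *Every global minimizer $h$ of the proximal objective $\ell(\theta+h)+(2\Lambda+\frac12)L\|h\|^2$ satisfies $\|h\|\le\varepsilon/(2\sqrt\Lambda L)$.*

Up to the factor $\Lambda$, inequality (4) is what a small gradient guarantees for a smooth function. Here it holds across all the kinks of $\ell$. In the example, with $\varepsilon\le1$, the origin is stable only for $\Lambda\ge\sqrt m/9$. We will achieve a logarithmic $\Lambda$ on every instance.

## 3 CONVERGENCE ANALYSIS

### 3.1 From All Mechanisms to One

Fix $\theta$ and a winning segmentation $(I_j)_{j\in J}$. Define the best rival loss and the margin of mechanism $j$ at observation $i$ by

$$c_{ij}:=\min_{k\ne j}\ell_k(i,\theta_k),\qquad b_{ij}:=|\ell_j(i,\theta_j)-c_{ij}|.$$

For $S\subseteq I$, with $\triangle$ denoting symmetric difference, put

$$g_j(S):=\sum_{i\in S}\nabla\ell_j(i,\theta_j),\qquad b_j(S):=\sum_{i\in S\triangle I_j}b_{ij},\qquad D_j(S):=\frac{|S|}{|I|}\varepsilon^2+2Lb_j(S).$$

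Thus $b_j(S)$ is the immediate cost of giving mechanism $j$ exactly the observations in $S$. Call $(j,S)$ a **challenge** if $\|g_j(S)\|^2>D_j(S)$. A challenge necessarily has $S\neq\emptyset$.

**Lemma 3.1 (Descent).** *If $(j,S)$ is a challenge, replacing $\theta_j$ by $\theta_j-g_j(S)/(L_0|S|)$ lowers $\ell$ by more than $\varepsilon^2/(2L)$.*

**Lemma 3.2 (Single mechanisms suffice).** *Suppose no $(j,I_j)$ is a challenge, and $\|g_j(S)\|^2\le\Lambda D_j(S)$ for all $j$ and $S$. Then $\theta$ is $(\varepsilon,\Lambda)$-stable.*

Neither lemma loses a factor of $|J|$. The block sizes add up to $|I|$, and a reassigned observation involves only two mechanisms. For $S=I_j$, the step size is that of Ding et al. (2024), and the test is a threshold form of the Gauss–Southwell–Lipschitz rule (Nutini et al., 2015).

### 3.2 Finding a Challenge

Each mechanism still has $2^{|I|}$ candidate sets. The next theorem searches them at a logarithmic loss. Running times count operations on real numbers, including square roots.

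**Theorem 3.3 (Challenge or certificate).** *Let $\Lambda_I:=700(1+\ln|I|)$. Given the losses and gradients at $\theta$ and an index $j$, a deterministic procedure with running time polynomial in $|I|$, $|J|$ and $d_j$ either returns a challenge $(j,S)$ or certifies that $\|g_j(S)\|^2\le\Lambda_I D_j(S)$ for every $S\subseteq I$.*

The task is to approximately maximize a squared norm divided by an affine function of $S$. With a constant denominator, it is the problem approximated by Nesterov (1998). With denominator $|S|$, it is close to the positive semidefinite ratio problem, for which Bhaskara et al. (2011) give an $\mathcal O(\log^2|I|)$ approximation. We handle both regimes with one concave relaxation. Its rounding combines level sets, as in that work and Bilu & Linial (2006), with the four-wise independent signs used by Alon & Naor (2006).

### 3.3 Challenger Descent and Its Convergence

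**Algorithm 1: Challenger Descent**

1. Set $\theta\leftarrow\theta^{(0)}$. Query and store all $|I||J|$ losses and gradients.
2. Read a winning segmentation $(I_j)$ from the stored values.
3. If some $(j,I_j)$ is a challenge, set $S\leftarrow I_j$ and go to step 5.
4. Apply Theorem 3.3 to each $j$. If no challenge is found, **return** $\theta$. Otherwise select a challenge $(j,S)$.
5. Set $\theta_j\leftarrow\theta_j-g_j(S)/(L_0|S|)$. Query the $|I|$ losses of mechanism $j$ again, and go to step 2.

**Theorem 3.4 (Main theorem).** *Under (A1–3), for every $\varepsilon>0$, Algorithm 1 returns an $(\varepsilon,\Lambda_I)$-stable point after at most $2L\Delta/\varepsilon^2$ updates. Each pass takes polynomial time, each update lowers $\ell$, and the total number of queries is at most*

$$|I||J|+\frac{2|I|L\Delta}{\varepsilon^2}.$$

**Remark 3.5 (Scaling).** If Clarke stationarity is enough, return on first reaching step 4. The saving in $|J|$ then extends to arithmetic. Keep a heap of losses for each observation, the sums $g_j(I_j)$, and a list of the mechanisms that trigger step 3. An update changes one entry per heap and reassigns at most $|I|$ observations. It therefore costs $\mathcal O(|I|(\max_jd_j+\log|J|))$ operations beyond its queries.

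**Remark 3.6 (The logarithm).** Step 4 makes no queries. Replacing it by exhaustive search gives $\Lambda=1$ with the same query bound, so the logarithm is paid only for polynomial running time.

## 4 OPTIMALITY OF THE QUERY BOUND

We now allow any randomized algorithm. It may choose observations, mechanisms and query points adaptively, compute without limit, and return a point it never queried.

**Theorem 4.1 (Lower bound).** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $|I|\ge n_0$ and $|J|\ge2$, and let $L_0,\Delta,\varepsilon>0$ satisfy $\varepsilon^2\le cL\Delta$. For every randomized algorithm making at most*

$$c\Big(|I||J|+\frac{|I|L\Delta}{\varepsilon^2}\Big)$$

*queries, there is a finite-dimensional instance satisfying (A1–3) and $\ell(0)-\inf\ell\le\Delta$ on which its output is $\varepsilon$-Clarke stationary with probability at most $1/10$.*

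Theorems 3.4 and 4.1 determine the query complexity of both Clarke stationarity and stability up to an absolute constant. The coefficient of $L\Delta/\varepsilon^2$ has order $\sqrt{|I|}$ for one mechanism, rises to $|I|$ for two, and does not grow after that.

The hard instance is a chain of stages, in the tradition of Carmon et al. (2020) and Arjevani et al. (2023). As in Peng et al. (2026), each stage spreads hidden signs over the observations, and the costs of the stages add. Smoothness limits their chain to order $L\Delta/(\sqrt{|I|}\,\varepsilon^2)$ stages. Kinks remove that limit, because a bounded smooth change in a loss can switch the winner and so change a gradient by order $\sqrt{|I|}$.

## 5 DISCUSSION

Additional mechanisms increase the worst-case query cost only through the initial pass, and a certificate over all segmentations fits within the same budget.

Three limitations remain. The search in step 4 is polynomial but much heavier than a gradient step, and we have neither optimized its constant nor tested it numerically. We do not know whether a constant $\Lambda$ is attainable in polynomial time. Finally, the lower bound uses high-dimensional nonconvex losses that differ between mechanisms, so it leaves room for faster methods on special families such as K-means.

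## A SUPPLEMENTARY MATERIAL FOR THE STABILITY CRITERION

**Proof of Proposition 2.2.** Each $R(\cdot;P)$ is $L$-smooth and majorizes $\ell$. A gradient step on it gives

$$\inf\ell\le\ell(\theta)+\operatorname{gap}(\theta;P)-\|\nabla R(\theta;P)\|^2/(2L).$$

At a global minimizer this reads $\|\nabla R\|^2\le2L\operatorname{gap}$, which implies $(0,1)$-stability.

Part 1 follows from (2) and Definition 2.1. For part 2, fix $P$ and abbreviate $G=\|\nabla R(\theta;P)\|$, $\gamma=\operatorname{gap}(\theta;P)$ and $\rho=\|h\|$. Smoothness gives

$$R(\theta+h;P)\ge\ell(\theta)+\gamma-G\rho-L\rho^2/2.$$

By (3), both of the following bounds hold:

$$G\rho\le\frac{G^2}{4\Lambda L}+\Lambda L\rho^2\le\frac{\varepsilon^2}{4L}+\gamma+\Lambda L\rho^2,$$

$$G\rho\le\sqrt\Lambda\,\varepsilon\rho+2\sqrt{\Lambda L\gamma}\,\rho\le\sqrt\Lambda\,\varepsilon\rho+\gamma+\Lambda L\rho^2.$$

Substituting and minimizing over $P$ proves (4). For part 3, compare the proximal minimizer with $h=0$ and apply (4) to obtain $\Lambda L\|h\|^2\le\varepsilon^2/(4L)$. □

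## B SUPPLEMENTARY MATERIAL FOR CONVERGENCE ANALYSIS

From here on, $n:=|I|$ and $I=\{1,\dots,n\}$.

### B.1 Proofs of the Single-Mechanism Lemmas

**Proof of Lemma 3.1.** Let $\theta^+$ be the updated point. Assign $S$ to mechanism $j$ and every other observation to its best rival. At $\theta$, this segmentation has value $\ell(\theta)+b_j(S)$. The function $\sum_{i\in S}\ell_j(i,\cdot)$ is $L_0|S|$-smooth, so

$$\ell(\theta^+)\le\ell(\theta)+b_j(S)-\frac{\|g_j(S)\|^2}{2L_0|S|}<\ell(\theta)+b_j(S)-\frac{\varepsilon^2}{2L}-\frac n{|S|}b_j(S)\le\ell(\theta)-\frac{\varepsilon^2}{2L}.\qquad\square$$

**Proof of Lemma 3.2.** The winning segmentation has squared gradient norm $\sum_j\|g_j(I_j)\|^2\le\sum_j\varepsilon^2|I_j|/n=\varepsilon^2$.

Now let $P=(S_j)$ be arbitrary. An observation $i\in I_j\cap S_k$ with $k\neq j$ belongs to exactly two of the sets $S_l\triangle I_l$, namely those with $l=j,k$. Both $b_{ij}$ and $b_{ik}$ are at most $\ell_k(i,\theta_k)-\ell_j(i,\theta_j)$, its contribution to the gap. Other observations belong to none of these sets. Hence $\sum_jb_j(S_j)\le2\operatorname{gap}(\theta;P)$, and

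$$\|\nabla R(\theta;P)\|^2=\sum_j\|g_j(S_j)\|^2\le\Lambda\sum_jD_j(S_j)\le\Lambda\big(\varepsilon^2+4L\operatorname{gap}(\theta;P)\big).\qquad\square$$

### B.2 Proof of Theorem 3.3

**Reduction.** The function $D_j$ is nonnegative and affine in the indicator vector of $S$. Find a minimizer $S_0$ coordinate by coordinate, and write $S=S_0\triangle U$. Then

$$g_j(S)=v_0+v(U),\qquad D_j(S)=w_0+w(U),$$

where $v(U)=\sum_{i\in U}v_i$ and $w(U)=\sum_{i\in U}w_i$. Here $v_0=g_j(S_0)$, $v_i=\pm\nabla\ell_j(i,\theta_j)$, and $w_0,\dots,w_n\ge0$. To *test* $U$ is to check whether $\|v_0+v(U)\|^2>w_0+w(U)$ and, if so, to return the corresponding challenge.

**Procedure.** Test the empty set and every singleton. Put $\lambda:=\sqrt{1+\ln n}\ge1$. For each positive $W\in\{\max(w_0,w_k):k\in I\}$, do the following.

1. Divide the original vectors by $\sqrt W$ and the original weights by $W$. This changes no test. In these units $w_0\le1$. Let $A:=\{i\in I:w_i\le1\}$.

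2. For $X\succeq0$ with $\operatorname{tr}X=1$, define
$$\sigma_i(X):=\sqrt{v_i^\top Xv_i},\qquad\Psi(X):=\sum_{i\in A}\min\Big\{\sigma_i(X),\frac{\sigma_i(X)^2}{\lambda w_i}\Big\},$$
where the summand means $\sigma_i(X)$ if $w_i=0$. Let $\Psi^*$ be the maximum of $\Psi$. Compute a feasible $\hat X=VV^\top$ with $\Psi(\hat X)\ge\Psi^*-1$.

3. Consider the sets $G_\tau:=\{i\in A:\sigma_i(\hat X)\ge\tau w_i\}$ for $\tau>0$, of which at most $n+1$ are distinct. Let $\xi$ range over a sample space of four-wise independent uniform signs in $\{\pm1\}^{d_j}$. For each $G_\tau$ and $\xi$, test both sets
$$G^\pm:=\{i\in G_\tau:\pm\langle v_i,V\xi\rangle>0\}.$$

**Running time.** Such a sample space of size $\mathcal O(d_j^2)$ can be constructed explicitly (Alon et al., 1986). The function $\Psi$ is concave. The initial tests give $\|v_i\|\le1+\sqrt2$ for $i\in A$, so $0\le\Psi\le3n$. Within its affine hull, the feasible set contains a ball of radius $1/d_j$ and lies in a ball of radius 1. Supergradients are explicit at positive definite $X$. The ellipsoid method therefore reaches additive accuracy 1 in polynomially many operations (Ben-Tal & Nemirovski, 2001).

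It remains to prove the certificate when no test succeeds.

**The relaxation is small.** Fix $W$, and write $\sigma_i=\sigma_i(\hat X)$ and $Y_i=\langle v_i,V\xi\rangle$. Four-wise independence gives $\mathbb EY_i^2=\sigma_i^2$ and $\mathbb EY_i^4\le3\sigma_i^4$. Hölder's inequality then gives $\mathbb E|Y_i|\ge\sigma_i/\sqrt3$. Also $\mathbb E\|V\xi\|\le(\operatorname{tr}\hat X)^{1/2}=1$. Since neither $G^+$ nor $G^-$ gave a challenge,

$$\sum_{i\in G_\tau}|Y_i|=\big\langle(v_0+v(G^+))-(v_0+v(G^-)),V\xi\big\rangle\le2\sqrt{1+w(G_\tau)}\,\|V\xi\|.$$

Taking expectations shows that $s(\tau):=\sum_{i\in G_\tau}\sigma_i$ is at most $4\sqrt{1+w(G_\tau)}$. We have both $w(G_\tau)\le n$ and $w(G_\tau)\le s(\tau)/\tau$. Consequently

$$s(\tau)\le\min\{4\sqrt{n+1},\ 4+16/\tau\}.$$

The $i$-th summand of $\Psi(\hat X)$ equals $\lambda^{-1}\int_0^\lambda\sigma_i\mathbf 1\{i\in G_\tau\}\,d\tau$. Splitting the integral at $\lambda/\sqrt{n+1}$ gives

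$$\Psi(\hat X)=\frac1\lambda\int_0^\lambda s(\tau)\,d\tau\le8+\frac{8\ln(n+1)}\lambda\le8+8\lambda.$$

Hence $\Psi^*\le17\lambda$.

**The relaxation controls every set.** The empty set has been tested. For nonempty $U$, take $W=\max(w_0,\max_{i\in U}w_i)$ in the original units. If $W=0$, the initial tests force $v_0=0$ and $v_i=0$ for $i\in U$, and the certificate holds for $U$.

Otherwise use the units of this $W$. Then $U\subseteq A$, $\|v_0\|\le1$ and $w_0+w(U)\ge1$. Choose a unit vector $h$ with $\langle v(U),h\rangle=\|v(U)\|$, and put $a_i=|\langle v_i,h\rangle|=\sigma_i(hh^\top)$.

Because $\Psi(hh^\top)\le17\lambda$, the sum of $a_i$ over those $i\in U$ with $a_i\ge\lambda w_i$ is at most $17\lambda$. Over the remaining $i\in U$, Cauchy–Schwarz gives

$$\sum a_i\le\Big(\sum\frac{a_i^2}{\lambda w_i}\Big)^{1/2}\big(\lambda w(U)\big)^{1/2}\le\lambda\sqrt{17\,w(U)}.$$

Therefore

$$\|v_0+v(U)\|^2\le\lambda^2\big(18+\sqrt{17\,w(U)}\big)^2\le341\lambda^2(1+w(U))\le682\lambda^2(w_0+w(U)).$$

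The resulting inequality is invariant under the rescaling, and $682\lambda^2\le\Lambda_I$. □

### B.3 Proof of Theorem 3.4

By Lemma 3.1, each update lowers $\ell$ by more than $\varepsilon^2/(2L)$. There are therefore at most $2L\Delta/\varepsilon^2$ updates. An update changes one parameter block, so $n$ queries make the stored table exact again. Theorem 3.3 bounds the time per pass. At termination, steps 3 and 4 have established the two hypotheses of Lemma 3.2 with $\Lambda=\Lambda_I$. □

## C PROOF OF THE LOWER BOUND

We first use *capped instances*, whose objective is

$$F(y)=\sum_{i\in I}\min\{f_i(y),c_{i2},\dots,c_{i|J|}\}.$$

In this appendix the $c_{ij}\in\mathbb R\cup\{+\infty\}$ are constants, called caps. A query reveals one cap, or the value and gradient of one $f_i$ at one point. Formula (2) applies with the infinite caps omitted. Sections C.1–C.3 construct a random capped instance for each term of the lower bound, and Section C.4 removes the infinite caps.

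Put $m=\lfloor n/2\rfloor$, which we may assume is large. If $n$ is odd, the last observation has $f_n=0$ and infinite caps. The letter $C$ denotes absolute constants. We condition on the algorithm's random seed, so algorithms are deterministic until the last step.

### C.1 Construction of the Chain

Fix a nondecreasing $C^\infty$ function $\phi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$, with $\phi'>0$ on $(0,1)$. For $0<a<b$, define

$$\phi_{a,b}(y):=\phi\Big(\frac{\|y\|-a}{b-a}\Big),\qquad r(y):=\begin{cases}\|y\|^2/2,&\|y\|\le4,\\4\|y\|-8,&\|y\|>4.\end{cases}$$

The gradient of $\phi_{a,b}$ is a nonnegative multiple of $y$, and its first two derivatives are bounded independently of the dimension. The function $r$ is 1-smooth and 4-Lipschitz, and $r(y)\ge\|y\|-\frac12$.

Fix a number of stages $T\ge1$, and let $N=\lfloor mT/8\rfloor$ and $D=100T(N+1)$. The variables are $x_1,\dots,x_T\in\mathbb R^D$ and $z\in\mathbb R^m$. Draw independent uniform standard basis vectors $u_t\in\mathbb R^D$ and independent uniform sign vectors $s_t\in\{\pm1\}^m$. Write $\bar s_t=s_t/\sqrt m$, and set

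$$p_t=\phi_{1/4,1/3}(x_t-u_t),\qquad\omega_t=p_t\prod_{k<t}(1-p_k),\qquad\mu_t=\phi_{1/8,1/2}(x_t-u_t),$$

$$\kappa_t=1-\phi_{1/4,1/2}(z-\bar s_t),\qquad\gamma_t=1-\phi_{1/4,3}(x_t-u_t).$$

With absolute constants $A,B>0$ chosen in Lemma C.2, define

$$H=r(z)+\sum_{t=1}^T\big[r(x_t)+A\mu_t-B\omega_t\kappa_t\gamma_t\big],\qquad q_i=\sqrt m\,z_i+3\sum_{t=1}^T\omega_ts_{t,i}.$$

For $i\le m$, observation $i$ has $f_i=-2q_i$ and all caps zero. Observation $m+i$ has $f_{m+i}=H+q_i$ and all caps infinite. Thus

$$F=mH-\sum_{i=1}^m|q_i|.$$

The weights $\omega_t$ select the first unfinished stage, and the kinks drive $z$ toward its sign vector $\bar s_t$. Only there does $\kappa_t$ become nonzero and let $\gamma_t$ guide $x_t$ to $u_t$. The term $A\mu_t$ then holds $x_t$ in place.

We have $F(0)\le mAT$. Since $\sum_t\omega_t\le1$, we also have $F\ge m(r(z)-B-\|z\|-3)\ge-m(B+4)$. Hence $F(0)-\inf F\le CmT$.

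**Lemma C.1.** *The functions $\sum_t\omega_ts_{t,i}$ and $\sum_t\omega_t\kappa_t\gamma_t$ have gradients and Hessians bounded by an absolute constant. Consequently every $f_i$ is $C$-smooth, and is Lipschitz with a constant depending only on $m$ and $T$.*

*Proof.* Regard $\omega=(\omega_t)_t$ as a multilinear function of $p\in[0,1]^T$. Put $E_k=p_1+\dots+p_k$ and $\pi_k=e^{-E_k/2}$. Only the entries $t\ge k$ depend on $p_k$, and they sum to at most $\prod_{l<k}(1-p_l)$. Comparing $p_k=1$ with $p_k=0$ gives

$$\|\partial_k\omega\|_1\le2\prod_{l<k}(1-p_l)\le2e\,\pi_k^2.$$

For $k<k'$, the vector $\partial_{k'}\omega$ depends on $p_k$ only through a common factor $1-p_k$. Therefore

$$\|\partial_k\partial_{k'}\omega\|_1\le2\prod_{l<k',\,l\ne k}(1-p_l)\le2e^2\pi_k\pi_{k'},\qquad\partial_k^2\omega=0.$$

As a nonnegative $C$-smooth function of $x_k$, each $p_k$ satisfies $\|\nabla p_k\|^2\le Cp_k$. Moreover $\sum_k\pi_k^2p_k\le\int_0^\infty e^{-E}dE=1$. For a direction $h$ with blocks $h_k$, Cauchy–Schwarz gives $\sum_k\pi_k|\langle\nabla p_k,h_k\rangle|\le C\|h\|$. The chain rule now yields

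$$\sum_t|\langle\nabla\omega_t,h\rangle|\le C\|h\|,\qquad\sum_t|h^\top\nabla^2\omega_t\,h|\le C\|h\|^2+C\sum_k\|h_k\|^2\le C\|h\|^2.$$

Each $\kappa_t\gamma_t$ has bounded value, gradient and Hessian. The first claim follows from the product rule and $\sum_t\omega_t\le1$. The remaining terms of the $f_i$ are linear, or are sums of $C$-smooth Lipschitz functions of separate blocks. □

**Lemma C.2.** *For suitable absolute constants $A$ and $B$, every point with $\|x_T-u_T\|>1/2$ satisfies $\operatorname{dist}(0,\partial^CF)\ge m/8$.*

*Proof.* Choose $B$ so that $B\|\nabla\gamma_t\|\ge2$ whenever $1/3\le\|x_t-u_t\|\le2$. By (2), every element of $\partial^CF/m$ has the form

$$g=\nabla H-\frac1m\sum_i\xi_i\nabla q_i,\qquad\xi_i\in[-1,1],\qquad\xi_i=\operatorname{sign}q_i\ \text{ if }q_i\ne0.$$

Suppose first that $1/4\le\|x_t-u_t\|\le1/3$ for some $t$. Then $\|\nabla\mu_t\|$ is bounded below by a positive absolute constant. By Lemma C.1, the other contributions to the $x_t$ block of $g$ have norm at most $C(1+B)$, with $C$ independent of $A$. Choosing $A$ large gives $\|g\|\ge1$.

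Otherwise every $p_t$ is locally constant, equal to 0 or 1, and $p_T=1$. Let $t$ be the first index with $p_t=1$. Locally $\omega_t=1$ and all other weights vanish. Hence $q_i=\sqrt mz_i+3s_{t,i}$, and

$$g_z=\nabla r(z)-\xi/\sqrt m+\alpha(z-\bar s_t),$$

where $\alpha\ge0$, and $\alpha=0$ if $\|z-\bar s_t\|\ge1/2$.

If $\|z\|>4$, then $\|g_z\|\ge3$. Suppose $\|z\|\le4$, so that $\nabla r(z)=z$. Whenever $\xi_i\ne s_{t,i}$, we have $s_{t,i}z_i\le-3/\sqrt m$, and so

$$|z_i-\bar s_{t,i}|\ge4/\sqrt m\ge2|\xi_i-s_{t,i}|/\sqrt m.$$

It follows that $\|\xi/\sqrt m-\bar s_t\|\le\frac12\|z-\bar s_t\|$, and hence $\|g_z\|\ge\frac12\|z-\bar s_t\|$. In both cases,

$$\|g_z\|<1/8\quad\Longrightarrow\quad\|z-\bar s_t\|<1/4.\tag{5}$$

We may therefore assume $\kappa_t=1$. Then

$$g_{x_t}=\nabla r(x_t)+A\nabla\mu_t-B\nabla\gamma_t,$$

and both $A\nabla\mu_t$ and $-B\nabla\gamma_t$ are nonnegative multiples of $x_t-u_t$. If $\|x_t\|\ge1$, then $\langle x_t-u_t,x_t\rangle\ge0$, so $\langle g_{x_t},x_t/\|x_t\|\rangle\ge1$. If $\|x_t\|<1$, then $1/3<\|x_t-u_t\|<2$, and the choice of $B$ gives $\|g_{x_t}\|\ge2-1=1$. □

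### C.2 The Cost of Traversing the Chain

**Lemma C.3.** *An algorithm making at most $mT/8$ queries returns a point with $\operatorname{dist}(0,\partial^CF)<m/8$ with probability at most $1/20$.*

*Proof.* Define an ideal run with a stage counter $k$, initially 1. At stage $k$, queries are answered after replacing $p_t$ and $\mu_t$ by the constant 1 for all $t\ge k$. In particular $\omega_t=0$ for $t>k$. For $k\le T$, the counter increases after any query with $\|z-\bar s_k\|\le1/2$.

Every answer at stage $k$ depends only on $(u_t,s_t)_{t\le k}$. If the query does not end the stage, then $\kappa_k$ vanishes near the query point. In that case the answer depends only on $(u_t,s_t)_{t<k}$ and one coordinate of $s_k$.

Call a query or output issued at stage $k$ *early* if $\|x_t-u_t\|\le1/2$ for some $t\ge k$. When it is issued, the ideal run has not used $u_k,\dots,u_T$. The balls of radius $1/2$ around the basis vectors are disjoint. An early point therefore occurs with probability at most $(N+1)T/D=1/100$. If none occurs, the ideal and actual runs coincide.

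When stage $k$ begins, $s_k$ is independent of the past. Consider the first $\lfloor m/4\rfloor$ queries that would be issued if $\kappa_k$ were replaced by zero and the counter were frozen. They agree with the ideal run up to and including the query that ends the stage. Before each of them, at least $3m/4$ coordinates of $s_k$ are unrevealed and uniform.

Every coordinate with $s_{k,i}z_i\le0$ contributes at least $1/m$ to $\|z-\bar s_k\|^2$. Ending the stage requires at most $m/4$ such coordinates, whereas their conditional expected number is at least $3m/8$. By Hoeffding's inequality and a union bound, the stage ends within $m/4$ queries with probability at most $me^{-m/32}\le1/100$. Call such a stage *short*.

By Markov's inequality, at least $T/2$ stages are short with probability at most $1/50$. If fewer are short, ending all $T$ stages takes more than $mT/8$ queries. Thus, with probability at least $97/100$, the runs coincide and the output is issued at a stage $k\le T$ without being early. Lemma C.2 applies to that output. □

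### C.3 The Cost of the Initial Pass

The second instance has the single variable $z\in\mathbb R^m$. For $i\le m$, let $f_i=-2\sqrt mz_i$ and $f_{m+i}=r(z)+\sqrt mz_i$. Observation $m+i$ has infinite caps.

The caps of observation $i\le m$ all equal 6, except that with probability $1/2$ one uniformly chosen cap is changed to $-6$. These choices are independent across $i$. Writing $6s_i$ for the smallest cap of observation $i$, we get

$$F(z)=m\,r(z)-\sum_i|\sqrt mz_i+3s_i|+3\sum_is_i.$$

The $f_i$ are Lipschitz and 1-smooth, and $F(0)-\inf F\le m/2$.

**Lemma C.4.** *An algorithm making at most $m(|J|-1)/200$ queries returns a point with $\operatorname{dist}(0,\partial^CF)<m/8$ with probability at most $1/20$.*

*Proof.* The argument for (5), with $\alpha=0$, shows that such a point satisfies $\|z-s/\sqrt m\|<1/4$. It therefore has fewer than $m/16$ coordinates with $s_iz_i\le0$.

Only queries to caps are informative. Call $i\le m$ *exposed* if the algorithm has found its cap $-6$ or has read more than half of its caps. An unread cap equals $-6$ with conditional probability at most $1/(|J|-1)$. The expected number of exposed observations is thus at most $m/200+2m/200$. This number exceeds $m/2$ with probability at most $3/100$.

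Given the transcript, the unexposed signs are independent, and each equals $-1$ with probability in $[1/3,1/2]$. If at least $m/2$ are unexposed, the expected number with $s_iz_i\le0$ is at least $m/6$. By Hoeffding's inequality, the number falls below $m/16$ with probability at most $e^{-m/50}\le1/100$. □

### C.4 Removing the Infinite Caps

Simply replacing $+\infty$ by a large constant would let an algorithm move far away until mechanism 1 loses its observations. We prevent this by folding each coordinate into a bounded range, with turning points that are hard to find.

**Lemma C.5.** *For all integers $N\ge0$, $d\ge1$ and all $\eta>0$, there is a random bounded smooth function $\zeta:\mathbb R\to\mathbb R$, with finitely many realizations, such that $\zeta(0)=0$, $|\zeta'|\le2$, $|\zeta''|\le\eta$, and the following holds. Suppose an algorithm reads $(\zeta,\zeta')$ at $d$ points in each of $N$ adaptive rounds, and then names $d$ points. The probability that a named point has $|\zeta'|<1/2$ is at most $1/20$.*

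*Proof.* Start with $\zeta_0(a)=\min(a,2-a)$ on $[0,2]$, and let $Y_0=[1/2,3/2]$ and $Q=20d(N+1)$. Inductively, $\zeta_{k-1}$ consists on $Y_{k-1}$ of one increasing and one decreasing affine piece, which meet at an interior apex.

Fix $Q$ distinct candidate positions for a new apex, keeping its height and the values at the endpoints of $Y_{k-1}$. Take them so close to the old apex that all slopes still have absolute value in $(1/2,2)$. Center pairwise disjoint closed intervals of positive length at these positions, inside $Y_{k-1}$. Choosing one candidate uniformly defines $\zeta_k$ and $Y_k$. Continue until $k=N+1$, and note that $\zeta_{N+1}=\zeta_k$ outside $Y_k$.

Extend each $\zeta_k$ to $\mathbb R$ by $\zeta_k(a+2)=-\zeta_k(a)$. Convolve it with an even nonnegative mollifier of radius $\delta<1/2$. Choose $\delta$ so small that, in each of the finitely many families of candidate intervals, the closed $\delta$-neighborhoods remain disjoint. Let $\zeta$ be the mollified $\zeta_{N+1}$. Then $|\zeta'|\le2$, and $\zeta(0)=0$ because $\zeta_{N+1}(a)=a$ on $[-1/2,1/2]$.

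Count the named points as round $N+1$, and consider the run in which round $k$ is answered from the mollified $\zeta_k$. Its points in round $k$ depend only on the first $k-1$ choices. Modulo 2, they come within $\delta$ of $Y_k$ with probability at most $d/Q$.

With probability at least $19/20$, this happens in no round. The run then coincides with the actual run, and each named point is farther than $\delta$ from every turning point. At such a point, $\zeta'$ averages slopes of one sign, so $|\zeta'|\ge1/2$.

Finally, replace $\zeta(a)$ by $\rho\,\zeta(a/\rho)$, with $\rho$ large enough that $|\zeta''|\le\eta$ in every realization. □

**Proof of Theorem 4.1.** Take either capped instance, and let $N$ be the integer part of its query budget. Let $d$ be its dimension and $G$ a Lipschitz constant for every realization of every $f_i$. Independently draw $\zeta$ from Lemma C.5 with $\eta=1/G$, and let $Z$ apply $\zeta$ to each coordinate. Define

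$$\ell_1(i,\theta_1):=f_i(Z(\theta_1)).$$

The gradient is $Z'(\theta_1)\nabla f_i(Z(\theta_1))$, where $Z'$ is diagonal. Its Lipschitz constant is at most $4C+\eta G=:C_1$, an absolute constant.

The range of $Z$ is bounded and there are finitely many realizations. Hence one deterministic number $M$ strictly exceeds all these losses. For $j\ge2$, let $\ell_j(i,\cdot)$ be the constant $c_{ij}$, with $+\infty$ replaced by $M$. This is an instance of (1), and

$$\ell(\theta)=F(Z(\theta_1)),\qquad\ell(0)-\inf\ell\le CmT.$$

By (2),

$$\partial^C\ell(\theta)=\big(Z'(\theta_1)\,\partial^CF(Z(\theta_1))\big)\times\{0\}.$$

Given $\zeta$, a query to this instance can be simulated by one query to the capped instance. Given the capped instance, it can be simulated by one round of queries to $\zeta$. Combine Lemma C.5 with Lemma C.3 or C.4. With probability at least $9/10$, every diagonal entry of $Z'$ at the output has absolute value at least $1/2$, and $\operatorname{dist}(0,\partial^CF(Z(\theta_1)))\ge m/8$. On this event, $\operatorname{dist}(0,\partial^C\ell(\theta))\ge m/16$.

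Now replace every loss by $a\,\ell_j(i,\theta_j/b)$, where

$$a/b=32\varepsilon/m,\qquad a/b^2=L_0/C_1.$$

The losses become $L_0$-smooth, and the lower bound on the distance becomes $2\varepsilon$. Since $a=1024\,C_1\varepsilon^2/(m^2L_0)$ and $L\le3mL_0$, the initial gap is at most $C_2T\varepsilon^2/L$ for an absolute constant $C_2$.

Choose $T=\lfloor L\Delta/(C_2\varepsilon^2)\rfloor$, so that the gap is at most $\Delta$. For sufficiently small $c$, we have $T\ge1$ and

$$\max\Big\{\frac{mT}8,\ \frac{m(|J|-1)}{200}\Big\}\ge c\Big(|I||J|+\frac{|I|L\Delta}{\varepsilon^2}\Big).$$

Use the instance with the larger budget. For every seed, the success probability over this random instance is at most $1/10$. Averaging over the seed shows that some fixed realization has success probability at most $1/10$. □
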